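\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\TREE}{TREE}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
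\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}

\title{Commuting Optimizers: Bounded-Round Quantum Communication Lower Bounds for AND-OR Trees and Read-Once Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Zhou introduced the information potential and used it to prove that $r$-message quantum protocols for Set Disjointness need $\Omega(n/r)$ qubits. For the Tribes function, an AND of $\sqrt n$ intersection problems of size $\sqrt n$, their theorem gives only $\Omega(\sqrt n/r)$. In this work, we study the operators that attain the variational formula for the potential. We show that the optimizers of a few randomly sampled coordinates can be replaced by exactly commuting operators, even when some are taken before a message and some after it. An adversary argument can then be applied to each message separately.

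As an application, we prove that the $r$-message quantum communication complexity of Tribes is $\Theta(n/r)$ for $r\le cn^{1/26}$, where $c>0$ is a universal constant. The same holds for the balanced AND-OR tree of depth $d\ge2$ when $r\le cn^{1/(d(4d+5))}/d$, with constants independent of $d$. For all $r$, we also prove an $\Omega(n/r^5)$ lower bound for every read-once formula on $n$ variables composed with a fixed gadget of two bits per party. Thus all these functions need linear communication when the number of messages is constant. The lower bounds allow finite-dimensional prior entanglement.
\end{abstract}

\tableofcontents

\section{Introduction}

Quantum communication gives a quadratic saving for Set Disjointness~\cite{BCW98,AA05}, and this saving requires interaction. Jain, Radhakrishnan and Sen~\cite{JRS03} proved that a protocol with $r$ messages needs $\Omega(n/r^2)$ qubits. Braverman, Garg, Ko, Mao and Touchette~\cite{BGKMT15} improved the bound to $\Omega(n/(r\log^8r))$. Recently, Yao and Zhou~\cite{YZ26} obtained the optimal $\Omega(n/r)$. Their tool, the information potential, is the value of a quadratic optimization over operators, and its increments are controlled by conditional mutual information.

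Set Disjointness is a single OR gate over the bits $x_i\wedge y_i$, up to negation. In the classical setting, its analysis by information complexity~\cite{BYJKS04} was the first step towards general formulas. Jayram, Kumar and Sivakumar~\cite{JKS03} proved a linear lower bound for the Tribes function
\[
 \bigwedge_{j=1}^{\sqrt n}\ \bigvee_{i=1}^{\sqrt n}\ (x_{ji}\wedge y_{ji}),
\]
and bounds of the form $n/2^{O(d)}$ followed for depth $d$~\cite{JKR09,LS10}. The second level already needs a new idea. On any input of Tribes, at most $\sqrt n$ of the bits $x_{ji}\wedge y_{ji}$ are sensitive, so a linear bound must charge the protocol for coordinates that do not affect the answer.

This step has been missing in the quantum setting. The evident copies of Set Disjointness in Tribes have $\sqrt n$ coordinates, so~\cite{YZ26} gives $\Omega(\sqrt n/r)$. The bounded-round theorem of Anshu, Ben-David and Kundu~\cite{ABK21} lifts the classical adversary bound, which is also $O(\sqrt n)$ here. Approximate degree gives $\Omega(\sqrt n)$~\cite{She11,ABKRT21}, but it is insensitive to rounds. Apart from the one-message case, we know of no earlier lower bound for Tribes above $\sqrt n$. The query model suggests that the truth is $n/r$: Carolan, Gilani and Vempati~\cite{CGV24} proved that a read-once formula needs $\Omega(\sqrt{n/p})$ rounds of $p$ parallel queries. Their argument relies on the set of queried coordinates being an observable. A quantum message comes with no such set.

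In this work, we construct a substitute for this set from the optimizers of the information potential. For a polynomial range of $r$, it extends the bound of Yao and Zhou to balanced AND-OR trees of every constant depth, with no loss in $r$.

\subsection{Main result}

For $d\ge2$, let $\TREE_{m_1,\dots,m_d}$ be the tree of alternating AND and OR gates with fan-ins $m_1,\dots,m_d$ from the root down. Its bottom gates are OR gates, and its $n=m_1\cdots m_d$ leaves are $x_i\wedge y_i$. Protocols have worst-case error at most $1/3$, and they may use any finite-dimensional prior entanglement.

\begin{theorem}\label{thm:tree}
There is a universal constant $C_0$ with the following property. Let $d\ge2$ and $r\ge1$, and suppose that
\[
 m_2,\dots,m_{d-1}\ge C_0dr^2,\qquad m_d\ge(C_0dr)^{4d+5}.
\]
Then every quantum protocol for $\TREE_{m_1,\dots,m_d}$ with at most $r$ messages communicates $\Omega(n/r)$ qubits, and $O(n/r)$ qubits suffice. The implied constants are universal.
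\end{theorem}

There is no condition on $m_1$. For Tribes, the theorem gives $\Theta(n/r)$ for all $r\le cn^{1/26}$. When all fan-ins equal $n^{1/d}$, it applies for $r\le cn^{1/(d(4d+5))}/d$.

The second theorem drops all conditions on the formula and on $r$, at a polynomial loss in $r$. Let $G:\mathbb Z_4\times\mathbb Z_4\to\{0,1\}$ be the gadget of G\"o\"os and Pitassi~\cite{GP14}, with $G(x,y)=1$ exactly when $x+y\in\{2,3\}$.

\begin{theorem}\label{thm:readonce}
Let $F$ be any read-once formula over AND, OR and NOT with $n$ variables, and let $r\ge1$. Every quantum protocol with at most $r$ messages for $F(G(x_1,y_1),\dots,G(x_n,y_n))$ communicates $\Omega(n/r^5)$ qubits. The implied constant is universal.
\end{theorem}

So for these functions a polynomial saving requires polynomially many messages. This fails for general total functions~\cite{HL26}. The theorem also covers the binary NAND tree, for which even classical protocols need only $O(n^{0.754})$ bits when interaction is unrestricted~\cite{SW86}.

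We do not determine the complexity of Tribes for $r$ between $n^{1/26}$ and $\sqrt n$, and we do not claim that the exponent $5$ is optimal.

\subsection{Technical Contribution}

We describe the argument for Tribes. The optimizer of the potential for coordinate $i$ gives an observable $P_i$ on Alice's registers. Initially it connects two inputs that differ in the $i$th leaf. At the end it cannot do so if their answers differ. A message of $q$ qubits changes $P_i$ by an operator $R_i$, and the gap identity of~\cite{YZ26} gives $\sum_i\norm{R_i\psi}^2=O(q)$.

Let $\psi_0$ be the state on an input with one empty block, and let $\psi_i$ be the state when that block has its only intersection at $i$. We need to bound $\ip{\psi_0}{\E_iR_i\psi_i}$. Bounding the terms separately fails, since a protocol can afford to examine the empty block and all the intersections. If the $R_i$ commuted, then, up to diagonal terms,
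\[
 \norm{\E_iR_i\psi_i}^2\approx\E_{i\ne k}\ip{R_k\psi_i}{R_i\psi_k}
 \le\E_{i\ne k}\norm{R_i\psi_k}^2=O(q/n).
\]
The last expression involves only typical coordinates. The middle one passes through inputs with two intersections in a block, as does the classical proof~\cite{JKS03}.

Our main contribution is to obtain the required commutation. Forcing an optimizer to commute with a few given observables costs no more potential than sending a few qubits. The same is true of forcing it to serve several inputs at once. For a random coordinate, either constraint barely changes its action, so we can build a commuting family one operator at a time. Each constraint must be accessible to the operator being built. We therefore build first the operators that cannot see the message, and then, on other coordinates, those that can. Symmetry recombines the two kinds into the differences $R_i$.

For arbitrary formulas there are no large gates to sample from. Instead, we maintain one joint measurement for all coordinates and pass it between the parties. The potential bounds the error of each pass.

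\section{Preliminaries}

\subsection{Quantum information}

All spaces are finite-dimensional, and entropies use natural logarithms. We identify a unit vector with its density operator. Write $\re M=(M+M^\dagger)/2$, and $\norm X_\rho^2=\Tr\rho X^2$ for Hermitian $X$. We use two standard facts: unital channels do not decrease entropy, and
\begin{equation}\label{eq:mix}
 S\Bigl(\sum_z\pi_z\rho_z\Bigr)\le S(\pi)+\sum_z\pi_zS(\rho_z).
\end{equation}

An \emph{algebra} is a unital $*$-algebra of operators. The Hilbert--Schmidt projection $\cE_\cM$ onto an algebra $\cM$ is a unital channel, and it commutes with conjugation by unitaries of $\cM$. Write $\rho_\cM=\cE_\cM(\rho)$. We say that $\cM'\subseteq\cM$ has \emph{index at most $L$} if $\cE_{\cM'}$ agrees on $\cM$ with a mixture of at most $L$ unitary conjugations. Such bounds multiply along chains. Removing a tensor factor of $q$ qubits has index at most $4^q$. Passing to the commutant of $L$ orthogonal projections of $\cM$ that sum to $I$ has index at most $L$.

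The next lemma collects what we need from Yao and Zhou. Its second part is Petz's resolvent formula, in the form in which they use it.

\begin{lemma}[\cite{YZ26}]\label{lem:resolvent}
Let $\rho\preceq2\tau$ be states with spectral decompositions $\rho=\sum_ap_a\Pi_a$ and $\tau=\sum_bt_b\Pi'_b$. For $u>0$, put
\begin{align*}
 \cL_u(M)&=2\re\Tr M^\dagger(\rho-\tau)-\Tr\rho MM^\dagger-u\Tr\tau M^\dagger M,\\
 M_u=M_u(\rho,\tau)&=\sum_{a,b:\,t_b>0}\frac{p_a-t_b}{p_a+ut_b}\,\Pi_a\Pi'_b .
\end{align*}
\begin{enumerate}
\item For every $R$, we have $\cL_u(M_u)-\cL_u(M_u-R)=\Tr\rho RR^\dagger+u\Tr\tau R^\dagger R$.
\item $D(\rho\Vert\tau)=\int_0^\infty\frac{u}{(1+u)^2}\,\cL_u(M_u)\,du$.
\item $\norm{M_u}\le5/2$ for $u\in[1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rho M_u+uM_u\tau=\rho-\tau$, which gives the first part by expansion. The value $\cL_u(M_u)$ is the sum of $\frac{(p_a-t_b)^2}{p_a+ut_b}\Tr\Pi_a\Pi'_b$ over $t_b>0$. Against the given weight, each coefficient integrates to $p_a\ln(p_a/t_b)-p_a+t_b$, also when $p_a=0$. This gives the second part.

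For the third, work on $\supp\tau$. The operator $B=I+uM_u$ satisfies $\rho B+uB\tau=(1+u)\rho$. Take unit vectors with $Bv=\norm Bw$ and $B^\dagger w=\norm Bv$, and put $\alpha=\ip w{\rho w}$ and $\beta=\ip v{\tau v}>0$. Then
\[
 \norm B(\alpha+u\beta)=(1+u)\ip w{\rho v}\le(1+u)\sqrt{2\alpha\beta}\le\frac{1+u}{\sqrt{2u}}(\alpha+u\beta).
\]
Hence $\norm B\le3/2$.
\end{proof}

\subsection{Quantum communication protocols}\label{sec:protocols}

The gadget satisfies
\begin{equation}\label{eq:gadget}
 G(x+2,y)=G(x,y+2)=1-G(x,y),\qquad
 G(x,y)=\bigvee_{c\in\mathbb Z_4}\bigl([x=c]\wedge G(c,y)\bigr).
\end{equation}
Fix a protocol for $F\circ G$ whose messages have $q_1,\dots,q_r$ qubits, and put $q=\sum_tq_t$. Bob gives the output. We may assume that the messages alternate, that the last is Alice's, and that all local operations are unitaries controlled by the inputs. A constant number of parallel repetitions reduces the error to $10^{-4}$.

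For $z\in\{0,1\}^n$, let $\psi_z\in\cH$ be the initial state whose $i$th pair of input registers holds
\[
 \ket{\mu_{z_i}}=\frac1{\sqrt8}\sum_{G(x,y)=z_i}\ket x\ket y .
\]
The other registers hold the fixed pure initial state of the protocol. Adding $2$ to either $x_i$ or $y_i$ maps $\psi_z$ to $\psi_{z\oplus e_i}$.

We keep these vectors fixed and evolve the operators. Let $U_t$ be the evolution through message $t$. Let $\cA_t$ consist of the operators $U_t^\dagger XU_t$, where $X$ acts on the registers that Alice holds after message $t$. Define $\cB_t$ likewise for Bob. The two algebras correspond to a tensor factorization of $\cH$. At step $t$, a factor of $q_t$ qubits moves from the sender's algebra to the receiver's. The commuting observables
\[
 \sigma_i=(-1)^{x_i}
\]
belong to every $\cA_t$. The output projection belongs to $\cB_r$. Splitting a matrix element along this projection gives
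\begin{equation}\label{eq:separate}
 \abs{\ip{\psi_{z'}}{X\psi_z}}\le\norm X/50
 \qquad\text{for $X\in\cA_r$ and $F(z)\ne F(z')$.}
\end{equation}

\subsection{Read-once formulas}

We write formulas as trees of NOR gates, with fan-in one allowed. An assignment is \emph{critical} if every gate has at most one child of value $1$. Let $\cC_v^b$ be the set of critical assignments below a node $v$ that give it value $b$, and let $Z_v^b=\ell^2(\cC_v^b)$. If $j$ ranges over the children of a gate $v$, then
\[
 Z_v^1=\bigotimes_jZ_j^0,\qquad
 Z_v^0=\bigoplus_j\Bigl(Z_j^1\otimes\bigotimes_{k\ne j}Z_k^0\Bigr).
\]
The following is the adversary matrix of Barnum and Saks~\cite{BS04}, with operator weights.

\begin{definition}
Given Hermitian operators $\theta_i$ on $\cH$, define $\Gamma_v:Z_v^0\otimes\cH\to Z_v^1\otimes\cH$ recursively. At a leaf, $\Gamma_i=\theta_i$. At a gate, $\Gamma_v$ acts on the $j$th summand as $\Gamma_j^\dagger$, and as the identity on the remaining factors. At the root we omit $v$ and write $\Gamma(\theta)$.
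\end{definition}

An \emph{edge at leaf $i$} is a choice of an element of $\cC_k^0$ for every sibling $k$ of a node on the path to $i$. Its endpoints are obtained by setting leaf $i$ to $0$ or $1$. They are critical and give the root different values. Unfolding the recursion shows that $\Gamma(\theta)$ is the sum over all edges of $\ket{z'}\!\bra z\otimes\theta_i$, where $z\in\cC^0$ and $z'\in\cC^1$ are the endpoints.

\begin{lemma}\label{lem:adversary}
We have $\norm{\Gamma(\theta)}^2\le\sum_i\norm{\theta_i}^2$. There are nonnegative unit vectors $\delta^b\in Z^b$ with $\ip{\delta^1}{\Gamma(1,\dots,1)\delta^0}=\sqrt n$. For a complete $s$-ary tree they are uniform.
\end{lemma}

\begin{proof}
The operator $\Gamma_v$ is a block row, so $\norm{\Gamma_v}^2\le\sum_j\norm{\Gamma_j}^2$. Let $n_v$ count the leaves below $v$. Take $\delta_v^1=\bigotimes_j\delta_j^0$ and $\delta_v^0=\bigoplus_j\sqrt{n_j/n_v}\,\delta_j^1\otimes\bigotimes_{k\ne j}\delta_k^0$. By induction the inner product is $\sum_j\sqrt{n_j/n_v}\sqrt{n_j}=\sqrt{n_v}$.
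\end{proof}

\section{Potential Optimizers}

\subsection{From information potential to an observable}

\begin{definition}[Potential optimizer]
Let $\rho$ be a state, and let $\sigma$ be a Hermitian unitary in an algebra $\cM$. Put $\bar\rho=(\rho+\sigma\rho\sigma)/2$, and define
\begin{align*}
 P(\rho,\sigma,\cM)&=\int_1^2(2+u)\re M_u(\rho_\cM,\bar\rho_\cM)\,du,\\
 \kappa(\rho,\sigma,\cM)&=D(\rho_\cM\Vert\bar\rho_\cM)=S(\bar\rho_\cM)-S(\rho_\cM).
\end{align*}
\end{definition}

The operator $P$ is Hermitian, lies in $\cM$, and has norm at most $9$. Also $0\le\kappa\le\ln2$. The corresponding value $\int_1^2\cL_u(M_u)\,du$ is the information potential of~\cite{YZ26} for a uniform bit encoded as $\rho_\cM$ or $\sigma\rho_\cM\sigma$. Their bound on its increments has the following consequence for the optimizer.

\begin{lemma}\label{lem:nested}
If $\sigma\in\cM'\subseteq\cM$, then
\[
 \norm{P(\rho,\sigma,\cM)-P(\rho,\sigma,\cM')}_\rho^2
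 \le72\bigl(\kappa(\rho,\sigma,\cM)-\kappa(\rho,\sigma,\cM')\bigr).
\]
\end{lemma}

\begin{proof}
Let $R_u$ be the difference of the two operators $M_u$, and let $g_u$ be the difference of the two optimal values. The two objectives agree on $\cM'$. Hence Lemma~\ref{lem:resolvent} gives
\[
 g_u=\Tr\rho R_uR_u^\dagger+u\Tr\bar\rho R_u^\dagger R_u\ge0 .
\]
Since $\rho\preceq2\bar\rho$ and $(\re R)^2\preceq(RR^\dagger+R^\dagger R)/2$, we get $\norm{\re R_u}_\rho^2\le g_u$ for $u\ge1$. By convexity, the left side of the lemma is at most $16\int_1^2g_u\,du$. Now use the resolvent formula and $u/(1+u)^2\ge2/9$ on $[1,2]$.
\end{proof}

\subsection{A chain rule for optimizers}

Given commuting Hermitian unitaries $\sigma_j\in\cM$, let $\cM^T$ be the algebra of elements of $\cM$ that commute with $\sigma_j$ for all $j\in T$. We call $T$ the \emph{conditioning set}, and abbreviate $\cM^{\{1,\dots,j-1\}}$ to $\cM^{<j}$.

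The next lemma bounds the effect of shrinking the algebra and of using one optimizer for several states. Its right side does not depend on the number of coordinates.

\begin{lemma}\label{lem:chain}
Let $\rho=\sum_{z\in\cZ}\pi_z\rho_z$ be a mixture of states. Suppose that $\cM'$ contains commuting Hermitian unitaries $\sigma_1,\dots,\sigma_k$ and has index at most $L$ in $\cM_z$ for every $z$. Then
\[
 \sum_{j=1}^k\E_{z\sim\pi}\bigl\lVert P(\rho_z,\sigma_j,\cM_z^{<j})-P(\rho,\sigma_j,(\cM')^{<j})\bigr\rVert_{\rho_z}^2
 \le72\ln(L\abs\cZ).
\]
\end{lemma}

\begin{proof}
First take a single state $\omega$ and algebras $\cN'\subseteq\cN$ containing the $\sigma_j$. Let $\mathcal D$ be the channel that dephases all the $\sigma_j$. The entropy differences telescope:
\[
 \sum_j\kappa(\omega,\sigma_j,\cN^{<j})=S(\mathcal D\omega_\cN)-S(\omega_\cN).
\]
The same holds for $\cN'$. Since $\mathcal D\omega_{\cN'}=\cE_{\cN'}(\mathcal D\omega_\cN)$, we have $S(\mathcal D\omega_{\cN'})\ge S(\mathcal D\omega_\cN)$. By Lemma~\ref{lem:nested}, the squared distances between the two families of optimizers sum to at most $72(S(\omega_{\cN'})-S(\omega_\cN))$.

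We may assume that all $\pi_z$ are positive. Apply this estimate to
\[
 \omega=\sum_z\pi_z\proj z\otimes\rho_z,\qquad
 \cN=\bigoplus_z\cM_z,\qquad\cN'=I\otimes\cM'.
\]
The operator $M_u$ respects direct sums and is unchanged when both its arguments are scaled equally. So the sum of squared distances is the left side of the lemma. Finally, $S(\omega_\cN)=S(\pi)+\E_zS((\rho_z)_{\cM_z})$, while two applications of~\eqref{eq:mix} give
\[
 S(\omega_{\cN'})=\ln\abs\cZ+S(\rho_{\cM'})
 \le\ln\abs\cZ+S(\pi)+\E_zS((\rho_z)_{\cM_z})+\ln L.\qedhere
\]
\end{proof}

For one state and a message of $q_t$ qubits, the bound is $72\ln4^{q_t}\le100q_t$.

\subsection{Stability under conditioning}

The following is a version of the pinning argument used in correlation rounding~\cite{RT12}.

\begin{lemma}\label{lem:pin}
Fix $\rho$, $\cM$, $i$, and sets $R_0\subseteq R_1\subseteq\cdots$ that omit $i$. Let $h$ be uniform in $\{0,\dots,H-1\}$, and let $U$ be any random set with $R_h\subseteq U\subseteq R_{h+\ell}$. Then
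\[
 \E\norm{P(\rho,\sigma_i,\cM^{R_h})-P(\rho,\sigma_i,\cM^U)}_\rho^2\le50\ell/H .
\]
\end{lemma}

\begin{proof}
The numbers $\kappa_h=\kappa(\rho,\sigma_i,\cM^{R_h})$ are nonincreasing and lie in $[0,\ln2]$. By Lemma~\ref{lem:nested}, the squared distance is at most $72(\kappa_h-\kappa_{h+\ell})$. These differences sum over $h$ to at most $\ell\ln2$.
\end{proof}

\subsection{Optimizers of the initial state}

\begin{lemma}\label{lem:initial}
Let $\rho$ be any mixture of the states $\psi_z$, and let $i\notin T$. Then, for every $z$,
\[
 P(\rho,\sigma_i,\cA_0^T)\,\psi_z=\tfrac12(\psi_z+\psi_{z\oplus e_i}).
\]
\end{lemma}

\begin{proof}
Let $X$ be the shift $x_i\mapsto x_i+1$. Alice's marginal of both $\mu_0$ and $\mu_1$ is $\varrho=(2I+X+X^\dagger)/8$. Its eigenvalues are $1/2$, $1/4$ and $0$, where $X$ equals $1$, $\pm\mathrm i$ and $-1$, respectively. Dephasing $\sigma_i$ turns $\varrho$ into $I/4$. So the two arguments of $M_u$ are $\varrho\otimes\tau$ and $(I/4)\otimes\tau$, for a state $\tau$ of the other registers. This $\tau$ does not depend on the mixture, and its support projection fixes every $\psi_z$. Hence $M_u$ and $M_u^\dagger$ act on $\psi_z$ as $(\varrho-1/4)(\varrho+u/4)^{-1}$.

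This operator equals $1/(2+u)$ where $X=1$ and vanishes where $X=\pm\mathrm i$. The vector $\psi_z$ has no component with $X=-1$. Therefore $P\psi_z=\frac12(I+X^2)\psi_z$.
\end{proof}

\section{Application of Potential Optimizers to AND-OR Trees}\label{sec:application}

Put $m=\lfloor m_d/4\rfloor$. In Sections~\ref{sec:application}--\ref{sec:change}, $F$ is the NOR tree with fan-ins $m_1,\dots,m_{d-1},m$, and $n$ is its number of leaves. By~\eqref{eq:gadget} and De Morgan's laws, $F\circ G$ or its negation is a subfunction of $\TREE_{m_1,\dots,m_d}$. This changes $n$ by a factor of at most $8$.

Put $H=\lfloor m/2\rfloor$. We consider triples $(z,i,T)$ in which $z$ is critical, $z_i=0$, and $T$ consists of exactly $h$ leaves below each bottom gate, all outside $\supp z\cup\{i\}$. There are two kinds.
\begin{itemize}
\item In an \emph{edge triple}, $z$ is an endpoint of an edge at $i$.
\item In a \emph{quiet triple}, every node on the path to $i$, except the root, has value $0$.
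\end{itemize}
The automorphisms of the tree below $v$ act transitively on $\cC_v^b$, by induction. It follows that, for fixed $h$, the automorphisms of $F$ act transitively on the triples of each kind. A \emph{random} triple of a given kind is obtained by choosing $h$ uniformly in $\{0,\dots,H-1\}$ and then choosing the triple uniformly.

Write $P_t(z,i,T)=P(\psi_z,\sigma_i,\cA_t^T)$. Define the progress and the cost at step $t$ by
\begin{align*}
 \Phi_t&=\E_{\text{edge}}\re\ip{\psi_{z\oplus e_i}}{P_t(z,i,T)\psi_z},\\
 \Delta_t&=\E_{\text{quiet}}\bigl\lVert\bigl(P_t(z,i,T)-P_{t-1}(z,i,T)\bigr)\psi_z\bigr\rVert^2 .
\end{align*}
Progress is measured on sensitive leaves and cost on insensitive ones. All implied constants below are universal.

\begin{lemma}\label{lem:ends}
$\Phi_0=1/2$ and $\Phi_r\le1/4$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:initial} and the orthogonality of $\psi_z$ and $\psi_{z\oplus e_i}$ for the first claim. Use~\eqref{eq:separate} and $\norm P\le9$ for the second.
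\end{proof}

\begin{lemma}\label{lem:cost}
If $m_2,\dots,m_{d-1}\ge2d$ and $m\ge2$, then $\Delta_t=O(q_t/n+1/m)$.
\end{lemma}

\begin{proof}
Fix $z$. The number of bottom gates that can contain $i$ is
\[
 m_1(m_2-1)\cdots(m_{d-1}-1)\ge n/(2m).
\]
Choose one of them, $g$, uniformly. Order the $0$-leaves of every bottom gate at random. Let $T$ consist of the first $h$ leaves of each order, and let $i$ be the next leaf of $g$. This generates the random quiet triple given $z$.

List the leaves in positions $1,\dots,H$ by position, breaking ties by a fixed order of the gates. Let $U$ be the set of predecessors of $i$ in this list. There are at least $n/6$ pairs $(g,h)$, so Lemma~\ref{lem:chain} gives
\[
 \E\bigl\lVert\bigl(P_t(z,i,U)-P_{t-1}(z,i,U)\bigr)\psi_z\bigr\rVert^2\le600q_t/n .
\]
Now delete $i$ from its order, and let $R_p$ consist of the first $p$ remaining leaves of each gate. Then $i$ and the sequence $(R_p)$ are jointly independent of $h$, and $T=R_h\subseteq U\subseteq R_{h+1}$. By Lemma~\ref{lem:pin}, replacing $U$ by $T$ changes each of the two vectors by at most $50/H$ in mean square.
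\end{proof}

\begin{lemma}\label{lem:change}
Let $s\ge2$ be even, with $s\le m_2,\dots,m_{d-1}$. Suppose that $m\ge2$ and
\[
 \eta:=\bigl(s^{d-1}\ln m/\sqrt m\bigr)^{1/2}\le1/2 .
\]
Then $\abs{\Phi_t-\Phi_{t-1}}^2=O(\Delta_t+d/s+\eta)$ for every $t$.
\end{lemma}

We prove Lemma~\ref{lem:change} in Sections~\ref{sec:commuting} and~\ref{sec:change}. First we deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Whenever the three lemmas apply, summing over $t$ and using Cauchy--Schwarz gives
\[
 \frac14\le\sum_{t=1}^r\abs{\Phi_t-\Phi_{t-1}}
 \le C_1\Bigl(\sqrt{rq/n}+r\sqrt{d/s+\eta}\Bigr)
\]
for a universal $C_1$. Here we used $1/m=O(\eta)$. Let $C_2\ge128C_1^2$ be an even integer and take $s=C_2dr^2$. If $\eta\le1/(C_2r^2)$, the second term contributes at most $1/8$, and so $q=\Omega(n/r)$.

The condition on $\eta$ reads $\sqrt m/\ln m\ge C_2^2r^4s^{d-1}$. Put $x=C_0dr/2$, with $C_0$ large. Then $m\ge x^{4d+5}$ and $s\le x^2$. Using $\ln x\le2\sqrt x$, we obtain
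\[
 \frac{\sqrt m}{\ln m}\ge\frac{x^{2d+2}}{2(4d+5)}\ge\frac{x^4}{2(4d+5)}\,s^{d-1}\ge C_2^2r^4s^{d-1}.
\]
The conditions on $m_2,\dots,m_{d-1}$ hold once $C_0\ge C_2$. The matching protocol is given in Section~\ref{sec:upper}.
\end{proof}

\section{Construction of Commuting Optimizers}\label{sec:commuting}

Fix $t$. Write $\cA_-\subseteq\cA_+$ for the two algebras $\cA_{t-1}$ and $\cA_t$, and define $P_\pm(z,i,T)$ and $\Phi_\pm$ accordingly.

\subsection{Sampling a small tree}

Let $F_s$ be the complete $s$-ary NOR tree of depth $d-1$. We call its $N=s^{d-1}$ leaves \emph{slots}. Below each bottom gate, give half of the slots the sign $c_a=-1$ and half the sign $c_a=+1$. Number the slots $1,\dots,N$ so that all negative slots come first. Put $w=\lfloor\sqrt m\rfloor$. The bound on $\eta$ implies $Nw\le m/2$. Make the following random choices.
\begin{enumerate}
\item Choose $h$ uniformly in $\{0,\dots,H-1\}$, and order the leaves of every bottom gate of $F$ at random. Let $T_p$ be the set of all leaves in positions at most $p$.
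\item Embed the gates of $F_s$ in $F$ uniformly at random, mapping the root of $F_s$ to a child of the root of $F$. Let $g(a)$ be the image of the parent of slot $a$.
\item Give the value $0$ to each gate that is not embedded but is a child of the root or of an embedded gate. Extend this downwards to a critical assignment. A gate of value $0$ chooses its child of value $1$ uniformly, except that a bottom gate chooses its leaf in position $m$.
\item For each slot $a$, independently choose a uniform position $p_a$ in the window
\[
 I_a=\{h+(N-a)w+1,\dots,h+(N-a+1)w\}.
\]
Let $i_a$ be the leaf of $g(a)$ in position $p_a$.
\end{enumerate}
The windows are disjoint and lie strictly between $h$ and $m$. Later slots have lower windows.

An input $\zeta\in\{0,1\}^N$ of $F_s$ now determines an input $z(\zeta)$ of $F$. Leaf $i_a$ gets the value $\zeta_a$, the other leaves of embedded bottom gates get $0$, and the rest is given by step~3.

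For each slot $a$ we use two distributions on $\zeta$, both with $\zeta_a=0$. Under $\lambda_a^{\rm edge}$, the input $\zeta$ is the endpoint with $\zeta_a=0$ of a uniform edge at $a$. Under $\lambda_a^{\rm quiet}$, it is a uniform critical assignment in which every node on the path to $a$, including the root of $F_s$, has value $0$. Given $h$, the law of $(z(\zeta),i_a,T_h)$ is invariant under the automorphisms of $F$. By transitivity, it is a random edge triple in the first case and a random quiet triple in the second.

\subsection{The commuting family}

\begin{lemma}\label{lem:commuting}
There are pairwise commuting Hermitian operators $Q_1,\dots,Q_N$ of norm at most $9$, determined by the choices in steps 1--4, such that for every slot $a$,
\[
 \E\bigl\lVert\bigl(Q_a-P_{c_a}(z,i_a,T_h)\bigr)\psi_z\bigr\rVert^2=O(\eta^2),\qquad z=z(\zeta).
\]
The expectation is over these choices and an independent $\zeta$ from either $\lambda_a^{\rm edge}$ or $\lambda_a^{\rm quiet}$.
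\end{lemma}

\begin{proof}
It suffices to treat the equal mixture $\lambda_a$ of the two distributions. Let $\mathcal F_a$ denote the choices in steps 1--3 together with $p_1,\dots,p_{a-1}$. Put $U_a=T_{p_a-1}$. We construct the operators in order, so that $Q_a\in\cA_{c_a}^{U_a}$ depends only on $\mathcal F_a$ and $p_a$.

\medskip\noindent\emph{Construction.}
Let $\cN_a$ be the algebra of elements of $\cA_{c_a}$ that commute with $Q_1,\dots,Q_{a-1}$. The numbering of the slots gives two facts about each $b<a$. First, $Q_b\in\cA_{c_a}$, because negative slots come first. Second, $Q_b$ commutes with $\sigma_j$ for every leaf $j$ in a position at most $\max I_a$, because $U_b$ contains these leaves. So all these $\sigma_j$ belong to $\cN_a$.

Let $\rho_a$ be the mixture of the states $\psi_{z(\zeta)}$ given $\mathcal F_a$, with $\zeta\sim\lambda_a$. Define $Q_a$ by rounding the eigenvalues of
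\[
 \widehat Q_a=P(\rho_a,\sigma_{i_a},\cN_a^{U_a})
\]
to the nearest multiple of $1/m$. Then $Q_a\in\cN_a^{U_a}$, so it commutes with the earlier operators. It has at most $20m$ distinct eigenvalues, and $\norm{Q_a-\widehat Q_a}\le1/m$.

\medskip\noindent\emph{Removing the constraints.}
Fix $\mathcal F_a$. Since $\zeta_a=0$, the input $z$ is independent of $p_a$ and has no $1$-leaf with position in $I_a$. It takes at most $(w+1)^N\le m^N$ values. Let $B$ be the set of leaves in positions below $I_a$, and put
\[
 \cM_z=\cA_{c_a}^{B\setminus\supp z},\qquad\cM'=\cN_a^B .
\]
The set $B\cap\supp z$ has at most $N$ elements, since the $1$-leaves from step~3 are in position $m$. To pass from $\cM_z$ to $\cM'$, we impose commutation with these at most $N$ observables $\sigma_j$, and then with the joint eigenprojections of $Q_1,\dots,Q_{a-1}$. By the two facts above, these projections lie in $\cA_{c_a}^B$. So the index is at most $(40m)^N$.

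Apply Lemma~\ref{lem:chain} to all leaves with position in $I_a$, listed by position, with $g(a)$ first in each position. Keep only the $w$ terms of the gate $g(a)$. They correspond to the $w$ values of $p_a$, and therefore
\[
 \E\bigl\lVert\bigl(\widehat Q_a-P_{c_a}(z,i_a,U_a\setminus\supp z)\bigr)\psi_z\bigr\rVert^2
 \le\frac{72N\ln(40m^2)}w=O(\eta^2).
\]

\noindent\emph{Changing the conditioning set.}
We no longer fix $\mathcal F_a$. Delete $i_a$ and the $1$-leaves of $z$ from the orders, and let $R_p$ consist of the first $p$ remaining leaves of each gate, or all of them if fewer remain. The law of $(z,i_a)$ does not depend on $h$. Given $h$, $z$ and $i_a$, the remaining orders are independent and uniform. Hence $z$, $i_a$ and $(R_p)$ are jointly independent of $h$. Moreover,
\[
 T_h=R_h\subseteq U_a\setminus\supp z\subseteq R_{h+Nw}.
\]
By Lemma~\ref{lem:pin}, replacing $U_a\setminus\supp z$ by $T_h$ costs at most $50Nw/H=O(\eta^2)$ in mean square. The triangle inequality combines the three errors.
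\end{proof}

\section{Upper Bound of Progress Change}\label{sec:change}

In this section $\cC^b$, $Z^b$ and $\Gamma$ refer to the small tree $F_s$, with the commuting weights $\theta_a=c_aQ_a$. Define
\[
 \Psi^b=\abs{\cC^b}^{-1/2}\sum_{\zeta\in\cC^b}\ket\zeta\otimes\psi_{z(\zeta)}.
\]
By Lemma~\ref{lem:adversary}, $N^{-1/2}\ip{\Psi^1}{\Gamma(\theta)\Psi^0}$ is the uniform average, over all edges, of the matrix element of $\theta_a$ between the two endpoint states. Every slot has the same number of edges, and half of the slots have each sign. Lemma~\ref{lem:commuting} for $\lambda_a^{\rm edge}$ thus gives
\[
 N^{-1/2}\,\E\re\ip{\Psi^1}{\Gamma(\theta)\Psi^0}=\tfrac12(\Phi_+-\Phi_-)+O(\eta).
\]
Consequently,
\begin{equation}\label{eq:progress}
 \abs{\Phi_+-\Phi_-}^2=O\bigl(N^{-1}\E\norm{\Gamma(\theta)\Psi^0}^2+\eta^2\bigr).
\end{equation}

\subsection{Reduction to a bottom gate}

Let $g$ be a bottom gate of $F_s$. Consider the assignments in $\cC^0$ in which every node on the path to $g$, including $g$, has value $0$. They form a product set of pairs $(\omega,a)$. Here $\omega$ assigns the slots outside $g$, and $a$ is the unique slot of $g$ with value $1$. Write $\psi_{\omega,a}=\psi_{z(\omega,a)}$.

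\begin{lemma}\label{lem:bottom}
For every outcome of the random choices, with $g$ and $\omega$ uniform,
\[
 \frac1N\norm{\Gamma(\theta)\Psi^0}^2
 \le\E_{g,\omega}\Bigl\lVert\frac1s\sum_{a\in g}\theta_a\psi_{\omega,a}\Bigr\rVert^2+\frac{81d}s .
\]
\end{lemma}

\begin{proof}
Let $v$ be a gate with $N_v$ slots below it. Let $\phi=\bigoplus_j\phi_j$ be a vector in $Z_v^0\otimes\cH$, possibly with further tensor factors. For distinct children $j$ and $k$, the operators $\Gamma_j$ and $\Gamma_k^\dagger$ commute: they act on different assignment registers, and their entries commute on $\cH$. Hence
\[
 \re\ip{\Gamma_j^\dagger\phi_j}{\Gamma_k^\dagger\phi_k}
 =\re\ip{\Gamma_k\phi_j}{\Gamma_j\phi_k}
 \le\tfrac12\bigl(\norm{\Gamma_k\phi_j}^2+\norm{\Gamma_j\phi_k}^2\bigr).
\]
For $j=k$ use $\norm{\Gamma_j}^2\le81N_v/s$. With $\phi_{\ne j}=\bigoplus_{k\ne j}\phi_k$, we obtain
\[
 \norm{\Gamma_v\phi}^2\le\sum_j\norm{\Gamma_j\phi_{\ne j}}^2+\frac{81N_v}s\norm\phi^2 .
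\]
In $\phi_{\ne j}$ the child $j$ has value $0$, so the same estimate applies at $j$. Iterate down to the bottom gates. Each level adds at most $81N/s$, which gives
\[
 \norm{\Gamma(\theta)\Psi^0}^2\le\sum_g\norm{\Gamma_g\Psi_g}^2+81dN/s .
\]
Here $\Psi_g$ is the part of $\Psi^0$ supported on the pairs $(\omega,a)$. Directly from the definition,
\[
 \norm{\Gamma_g\Psi_g}^2=\norm{\Psi_g}^2\cdot\frac1s\,\E_\omega\Bigl\lVert\sum_{a\in g}\theta_a\psi_{\omega,a}\Bigr\rVert^2 .
\]
There are $N/s$ bottom gates, and $\norm{\Psi_g}\le1$.
\end{proof}

\subsection{Analysis on the bottom gate}

\begin{lemma}\label{lem:swap}
For each $g$, averaging over $\omega$ and the random choices,
\[
 \E\Bigl\lVert\frac1s\sum_{a\in g}\theta_a\psi_{\omega,a}\Bigr\rVert^2\le\frac{\Delta_t}4+O(1/s+\eta).
\]
\end{lemma}

\begin{proof}
The diagonal terms contribute $O(1/s)$. Since the $Q_a$ commute, the others contribute
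\begin{equation}\label{eq:offdiag}
 \frac1{s^2}\sum_{a\ne b}c_ac_b\,\E\re\ip{Q_b\psi_{\omega,a}}{Q_a\psi_{\omega,b}} .
\end{equation}
Each $Q_a$ now acts on an input whose slot $a$ is $0$. For uniform $b\in g\setminus\{a\}$, the pair $(\omega,b)$ has law $\lambda_a^{\rm quiet}$.

Let $z^\circ$ be the input of $F$ given by $\omega$ with all slots of $g$ set to $0$. For distinct leaves $i,k\notin T_h$ below the image of $g$, put
\[
 v_\pm(i,k)=P_\pm(z^\circ\oplus e_k,i,T_h)\,\psi_{z^\circ\oplus e_k}.
\]
By Lemma~\ref{lem:commuting}, we may replace $Q_a\psi_{\omega,b}$ by $v_{c_a}(i_a,i_b)$ throughout~\eqref{eq:offdiag}, with total error $O(\eta)$.

Given the embedding, $z^\circ$ and $T_h$, the pair $(i_a,i_b)$ is a uniform pair $(i,k)$ of distinct such leaves. This holds for all $a\ne b$. So each expectation now depends only on the two signs. Each pair of signs occurs $s^2/4+O(s)$ times. Up to $O(1/s+\eta)$, the sum~\eqref{eq:offdiag} therefore equals
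\[
 \frac14\,\E\re\ip{v_+(k,i)-v_-(k,i)}{v_+(i,k)-v_-(i,k)}
 \le\frac14\,\E\norm{v_+(i,k)-v_-(i,k)}^2 .
\]
The triple $(z^\circ\oplus e_k,i,T_h)$ is a random quiet triple, so the right side is $\Delta_t/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Substitute Lemmas~\ref{lem:bottom} and~\ref{lem:swap} into~\eqref{eq:progress}.
\end{proof}

\section{Lower Bounds for Read-Once Formulas}

Now let $F$ be any read-once formula, written with NOR gates. Take $\delta^0,\delta^1$ from Lemma~\ref{lem:adversary}, put $Z=Z^0\oplus Z^1$, and define unit vectors in $Z\otimes\cH$ by
\[
 \Psi^b=\sum_{z\in\cC^b}\delta_z^b\ket z\otimes\psi_z,\qquad
 \Psi=(\Psi^0+\Psi^1)/\sqrt2 .
\]
Let $\xi_i$ be obtained from $\Psi$ by replacing each $\psi_z$ with $\psi_{z\oplus e_i}$.

For a POVM $E=(E_\alpha)$ with outcomes $\alpha\in\{\pm1\}^n$, let $\bar E_i=\sum_\alpha\alpha_iE_\alpha$. Define its error by
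\[
 e(E)^2=\sum_i\bigl(2-2\re\ip{\xi_i}{\bar E_i\Psi}\bigr)
 =\sum_i\norm{\widetilde E_i\Psi-\xi_i}^2 .
\]
Here the $\widetilde E_i$ are the commuting $\pm1$-valued observables of a Naimark dilation, and we suppress the ancilla. When $E$ acts only on $\cH$, define its progress by
\[
 \Phi(E)=\re\ip{\Psi^1}{\Gamma(\bar E_1,\dots,\bar E_n)\Psi^0}.
\]

\subsection{Passing a measurement between the parties}

\begin{lemma}\label{lem:compare}
If $E$ and $E'$ act on different tensor factors of $\cH$, then
\[
 \abs{\Phi(E)-\Phi(E')}\le\sqrt2\,\bigl(e(E)+e(E')\bigr).
\]
\end{lemma}

\begin{proof}
Dilate the two POVMs with separate ancillas, and let $\Pi_{\alpha\beta}$ be the joint outcome projections. The difference is $\re\sum_{\alpha,\beta}\ip{\Psi^1}{(\Gamma(\alpha-\beta)\otimes\Pi_{\alpha\beta})\Psi^0}$. By Lemma~\ref{lem:adversary} and Cauchy--Schwarz, its square is at most
\[
 \sum_{\alpha,\beta}\norm{\alpha-\beta}_2^2\,\norm{\Pi_{\alpha\beta}\Psi^0}^2
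 =\sum_i\norm{(\widetilde E_i-\widetilde E'_i)\Psi^0}^2
 \le2\sum_i\norm{(\widetilde E_i-\widetilde E'_i)\Psi}^2 .
\]
Now use the triangle inequality through the vectors $\xi_i$.
\end{proof}

The next lemma uses the pretty good measurement~\cite{BK02}. Its commutator estimate is of a kind familiar from almost synchronous correlations~\cite{Vid22}. It is essential here that the error grows additively.

\begin{lemma}\label{lem:mirror}
Let $Z\otimes\cH=\cH_1\otimes\cH_2$. Suppose that there are Hermitian operators $A_i$ on $\cH_1$ and $B_i$ on $\cH_2$ with
\[
 \sum_i\norm{A_i\Psi-\xi_i}^2\le\gamma^2,\qquad\sum_i\norm{B_i\Psi-\xi_i}^2\le\gamma^2 .
\]
Then for every POVM $E$ on $\cH_2$ there is a POVM $E'$ on $\cH_1$ with $e(E')\le e(E)+4\gamma$.
\end{lemma}

\begin{proof}
Enlarge the smaller space so that the dimensions agree. Extending a POVM to the larger space, or compressing it back, does not change its error. Use Schmidt bases to identify vectors with square matrices, so that $\Psi$ becomes a diagonal matrix $D\succeq0$ and $(A\otimes B)\Psi$ becomes $ADB^{\mathsf T}$.

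Put $E'_\alpha=E_\alpha^{\mathsf T}$. The matrix $\bar E'_i\Psi$ is the adjoint of the matrix $\bar E_i\Psi$, so $\re\ip{\xi_i}{\bar E'_i\Psi}=\re\ip{\xi_i^\dagger}{\bar E_i\Psi}$. Hence $e(E')^2=\sum_i\norm{\widetilde E_i\Psi-\xi_i^\dagger}^2$. It suffices to show that $\sum_i\norm{\xi_i-\xi_i^\dagger}_2^2\le16\gamma^2$.

Fix $i$, and write $\xi_i=A_iD+X=DB_i^{\mathsf T}+Y$ and $K=A_i-B_i^{\mathsf T}$. Then
\[
 2(\xi_i-\xi_i^\dagger)=(KD-DK)+(X-X^\dagger)+(Y-Y^\dagger),\qquad
 KD+DK=2\re(Y-X).
\]
Since $D$ is diagonal and nonnegative, comparison of entries gives $\norm{KD-DK}_2\le\norm{KD+DK}_2$. Thus $\norm{\xi_i-\xi_i^\dagger}_2\le2\norm X_2+2\norm Y_2$. Take the Euclidean norm over $i$.
\end{proof}

\subsection{Proof of the general bound}

\begin{proof}[Proof of Theorem~\ref{thm:readonce}]
Let $\rho=\Tr_Z\proj\Psi$ and $A_i^t=2P(\rho,\sigma_i,\cA_t^{<i})-I$. Lemma~\ref{lem:initial} gives $A_i^0\Psi=\xi_i$, and Lemma~\ref{lem:chain} gives $\sum_i\norm{(A_i^t-A_i^{t-1})\Psi}^2\le400q_t$. Therefore, at every time $t$,
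\[
 \Bigl(\sum_i\norm{A_i^t\Psi-\xi_i}^2\Bigr)^{1/2}\le20\sum_{t'}\sqrt{q_{t'}}\le\gamma:=20\sqrt{rq}.
\]
The gadget is symmetric, so the observables $(-1)^{y_i}$ give operators $B_i^t\in\cB_t$ with the same bound.

Let $E^0$ be the joint measurement of the $n$ shifts by $2$ on the input of the party who receives the first message. Then $e(E^0)=0$, and $\Phi(E^0)=\sqrt n$ by Lemma~\ref{lem:adversary}.

Suppose that $E^{t-1}$ lies in the algebra, at time $t-1$, of the receiver of message $t$. It still lies in that party's algebra at time $t$. Apply Lemma~\ref{lem:mirror} with $\cH_1$ the sender's factor at time $t$, and with $\cH_2$ the receiver's factor together with $Z$. We obtain a POVM $E^t$ in the sender's algebra with $e(E^t)\le4t\gamma$. The sender receives the next message, so the construction continues. Lemma~\ref{lem:compare} gives
\[
 \abs{\Phi(E^t)-\Phi(E^{t-1})}\le12r\gamma .
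\]

The last message is Alice's, so $E^r$ lies in $\cA_r$. The operator $\Gamma(\bar E_1^r,\dots,\bar E_n^r)=\sum_\alpha\Gamma(\alpha)\otimes E_\alpha^r$ is a compression of a direct sum of operators of norm at most $\sqrt n$. It commutes with the output projection. As in~\eqref{eq:separate}, this gives $\Phi(E^r)\le\sqrt n/50$. Summing over $t$,
\[
 \tfrac{49}{50}\sqrt n\le12r^2\gamma=240\,r^{5/2}\sqrt q .\qedhere
\]
\end{proof}

\section{A Bounded-Round Protocol for AND-OR Trees}\label{sec:upper}

For completeness, we give the standard protocol that matches Theorem~\ref{thm:tree}. We use Reichardt's theorem that a formula of size $R$ can be evaluated with $O(\sqrt R)$ bounded-error quantum queries~\cite{Rei11}.

\begin{theorem}
For $1\le r\le\sqrt n$, the function $\TREE_{m_1,\dots,m_d}$ on $n$ leaves has a protocol with at most $r$ messages and $O(n/r+r\log r)$ qubits.
\end{theorem}

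The hypotheses of Theorem~\ref{thm:tree} imply $n\ge r^{13}$, so in that range the cost is $O(n/r)$.

\begin{proof}
Let $R=\lfloor cr^2\rfloor$ for a small constant $c>0$. If $R<2$, Alice sends her input. Otherwise let $\ell$ be the largest depth at which the tree has $n_\ell\le R$ nodes. Split the children of each gate at that depth into $\lfloor R/n_\ell\rfloor$ nearly equal groups. The function becomes a formula of size at most $R$ in the values of the groups, and each group has at most $4n/R$ leaves.

Bob runs the query algorithm for this formula and simulates each query as in~\cite{BCW98}. He sends the query registers with his bits of the queried group. Alice adds the value of the group to the answer qubit and returns everything, and Bob uncomputes his bits. There are $O(\sqrt R)\le r$ messages, each of $O(n/R+\log R)$ qubits.
\end{proof}

\begin{thebibliography}{BGKMT15}
\small
\bibitem[AA05]{AA05} S.~Aaronson and A.~Ambainis. Quantum search of spatial regions. \emph{Theory of Computing}, 2005.
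\bibitem[ABK21]{ABK21} A.~Anshu, S.~Ben-David and S.~Kundu. On query-to-communication lifting for adversary bounds. \emph{CCC}, 2021. arXiv:2012.03415.
\bibitem[ABKRT21]{ABKRT21} S.~Aaronson, S.~Ben-David, R.~Kothari, S.~Rao and A.~Tal. Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem. \emph{STOC}, 2021.
\bibitem[BCW98]{BCW98} H.~Buhrman, R.~Cleve and A.~Wigderson. Quantum vs.\ classical communication and computation. \emph{STOC}, 1998.
\bibitem[BGKMT15]{BGKMT15} M.~Braverman, A.~Garg, Y.~K.~Ko, J.~Mao and D.~Touchette. Near-optimal bounds on bounded-round quantum communication complexity of disjointness. \emph{FOCS}, 2015.
\bibitem[BK02]{BK02} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J.\ Math.\ Phys.}, 2002.
\bibitem[BS04]{BS04} H.~Barnum and M.~Saks. A lower bound on the quantum query complexity of read-once functions. \emph{J.\ Comput.\ Syst.\ Sci.}, 2004.
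\bibitem[BYJKS04]{BYJKS04} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J.\ Comput.\ Syst.\ Sci.}, 2004.
\bibitem[CGV24]{CGV24} J.~Carolan, A.~S.~Gilani and M.~Vempati. Quantum advantage and lower bounds in parallel query complexity. arXiv:2410.02665, 2024.
\bibitem[GP14]{GP14} M.~G\"o\"os and T.~Pitassi. Communication lower bounds via critical block sensitivity. \emph{STOC}, 2014.
\bibitem[HL26]{HL26} A.~Hasegawa and F.~Le~Gall. Constant-round quantum advantage in communication complexity for total functions. arXiv:2608.19787, 2026.
\bibitem[JKR09]{JKR09} T.~S.~Jayram, S.~Kopparty and P.~Raghavendra. On the communication complexity of read-once $\mathrm{AC}^0$ formulae. \emph{CCC}, 2009.
\bibitem[JKS03]{JKS03} T.~S.~Jayram, R.~Kumar and D.~Sivakumar. Two applications of information complexity. \emph{STOC}, 2003.
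\bibitem[JRS03]{JRS03} R.~Jain, J.~Radhakrishnan and P.~Sen. A lower bound for the bounded round quantum communication complexity of set disjointness. \emph{FOCS}, 2003.
\bibitem[LS10]{LS10} N.~Leonardos and M.~Saks. Lower bounds on the randomized communication complexity of read-once functions. \emph{Computational Complexity}, 2010.
\bibitem[Rei11]{Rei11} B.~Reichardt. Reflections for quantum query algorithms. \emph{SODA}, 2011.
\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[She11]{She11} A.~Sherstov. The pattern matrix method. \emph{SIAM J.\ Comput.}, 2011.
\bibitem[SW86]{SW86} M.~Saks and A.~Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. \emph{FOCS}, 1986.
\bibitem[Vid22]{Vid22} T.~Vidick. Almost synchronous quantum correlations. \emph{J.\ Math.\ Phys.}, 2022.
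\bibitem[YZ26]{YZ26} P.~Yao and Y.~Zhou. Information potential: a variational approach to quantum information complexity. arXiv:2609.39328, 2026.
\end{thebibliography}

\end{document}
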